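# Effects of deterministic intervening variables under unmeasured confounding: a complete identification criterion and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervening variable is a manipulable descendant of an exposure that, in the observed data, is determined by measured variables. Wen, Sarvet and Stensrud showed that in one graph its effect is identified by the frontdoor formula, although determinism violates the positivity on which standard identification theory rests. We ask when such effects are identified in general. First, suppose that each intervening variable is a known affine function of continuous measured variables, such as a copy, a cumulative dose or a risk score. We give a necessary and sufficient condition for identification. It allows any number of time points, any pattern of unmeasured confounding and any finite collection of studies, with all other mechanisms nonparametric. It can be checked in polynomial time and yields an explicit formula. Second, suppose that the variables are discrete and it is known only that certain descendants equal their exposures with probability one. Then identification is undecidable, even under the strongest positivity that these equalities allow. No algorithm can separate graphs in which the frontdoor formula is exact from graphs in which the data can be uninformative, and no complete calculus exists.

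## 1. Introduction

Many exposures cannot be manipulated but act through a variable that can. Wen, Sarvet and Stensrud (2023) call this an *intervening variable*. Their leading example is a doctor's perception $A_M$ of a patient's chronic pain $A$, which affects an outcome $Y$ through an opioid prescription $M$. Assuming that $A_M=A$ with probability one, together with dismissible component conditions, they obtain the frontdoor formula (with baseline covariates suppressed)

$$
E(Y^{a_M})=\sum_m f(m\mid A=a_M)\sum_a E(Y\mid a,m)f(a). \tag{1}
$$

It holds even if $A$ affects $Y$ directly and shares unmeasured causes with it.

Determinism makes it possible to use data in which $A_M$ was never recorded. It also means that nobody is observed with $A_M\neq A$, so positivity fails. The difficulty grows in the longitudinal settings that Wen et al. leave for future work, where an intervening variable often summarizes several measurements. If it is treated as an ordinary node, identification algorithms return formulas that condition on impossible events. If it is removed from the graph, they miss effects that are identified.

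We study when the effect of a deterministic intervening variable is identified in an arbitrary hidden variable graph. For known affine formulas, Theorem 1 gives a complete answer. It rests on one question about each confounded group of variables: which changes to the inputs of the group can be reproduced by moving variables outside it? When determinism is only asserted as an almost sure equality, Theorem 2 shows that no algorithmic answer exists.

### 1.1. Related approaches

For positive distributions, identification is completely understood (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006), including from several studies (Lee, Correa and Bareinboim, 2019; Kivva et al., 2022). Setting a direct copy of an exposure is an edge intervention. That case is treated by Robins and Richardson (2010), Shpitser (2013), Shpitser and Tchetgen Tchetgen (2016), and Correa, Lee and Bareinboim (2021).

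Beyond copies, the results are partial. Chen and Darwiche (2024a) exploit functional dependencies without using the form of the functions. Tikka, Hyttinen and Karvanen (2019), Chen and Darwiche (2024b) and Hwang et al. (2024) give sound procedures under context-specific independence, general constraints and weakened positivity. Kivva, Novik and Kiyavash (2026) study the incompleteness of the do-calculus without positivity. Particular deterministic structures are exploited in control function methods (Imbens and Newey, 2009) and in the frontdoor approach to age, period and cohort (Winship and Harding, 2008). To our knowledge, Theorem 1 is the first complete criterion for composite intervening variables under arbitrary unmeasured confounding. Its counterexamples are continuous analogues of the parity models of Shpitser and Pearl (2006), and are related to the perturbations of Evans (2018).

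Theorem 2 builds on the undecidability of network coding (Li, 2023; see also Kühne and Yashfe, 2022). We take from Li (2024) the idea of comparing alphabet sizes through two families of independent variables. The new step is to obtain all the required constraints from one causal graph, equalities and positivity, and to tie them to an effect.

**Example 1 (Chronic and acute pain).** Let $A_1$ and $A_2$ be scores for chronic and acute pain, where $A_1$ may affect $A_2$. A doctor chooses a dose $M$ according to perceived pain $A_M=A_1+A_2$. A new guideline tells doctors to disregard chronic pain, so that $A_M=A_2$. Is the effect on a health score $Y$ identified? Can it remain identified if the prescription is itself confounded, contrary to the conditions behind (1)?

Section 2 describes the data structure and Section 3 gives the criterion. Section 4 relates it to graphical criteria. Section 5 gives the undecidability theorem, Section 6 returns to Example 1, and Section 7 discusses limitations. Proofs are in the appendices.

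## 2. Observed and counterfactual data structure

Let $V_1,\dots,V_n$ be real-valued variables in temporal order, one of which is the outcome $Y$. We identify variables with their indices. Let $U$ be a finite collection of mutually independent unmeasured variables, each with an arbitrary state space and a known set of children. Two measured variables are *linked* if they share an unmeasured parent. The *districts* of a set $C$ are its connected components under the links within $C$.

Each $V_i$ receives a vector of *inputs* $s_i$, which lists the measured variables and intervening variables that act on it. Its *mechanism* is a conditional density $k_i(v_i\mid s_i,u)$ that depends on $u$ only through the unmeasured parents of $i$. A *model* consists of the law of $U$ and the mechanisms. A *regime* specifies how the inputs are set.

**Assumption 1 (Affine determinism).** In each regime $r$ under consideration, $s_i=S_i^r(v)$ is a known affine function of $v_1,\dots,v_{i-1}$.

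**Assumption 2 (Invariance).** The law of $U$ and the mechanisms are the same in all regimes.

**Assumption 3 (Positivity and continuity).** Each $k_i$ is bounded and strictly positive, and is continuous in $(v_i,s_i)$ for every $u$.

Only the formulas for the inputs are affine; the mechanisms are nonparametric. A regime may fix an intervening variable, shift it, or change its formula. Products and ratios are covered when all formulas are affine on the log scale.

For a set $C$, let $S_C^r$ stack the maps $S_i^r$, $i\in C$, and define

$$
Q_C(v_C,s_C)=E\prod_{i\in C}k_i(v_i\mid s_i,U),\qquad q_C^r(v)=Q_C\{v_C,S_C^r(v)\}.
$$

A set $O$ is *closed* in regime $r$ if $S_O^r$ depends only on $v_O$. In that case $V_O$ has density $q_O^r$ in regime $r$.

The data are a finite collection of *studies*. Study $r$ reveals the law, in regime $r$, of a closed set $O_r$. The basic case is a single observational study of all $n$ variables.

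## 3. Effects of intervening variables with known formulas

**Definition 1 (Estimand).** Let $Y^g$ be the outcome in a target regime $g$. A feature of its law is *identified* if it is the same in any two models that satisfy Assumptions 1–3 and give the same law in every study.

Write $\partial_jS_C^r$ for the vector of coefficients of $v_j$ in $S_C^r$.

**Definition 2 (Slack).** The *slack* of $C$ in regime $r$ is

$$
\Sigma^r(C)=\operatorname{span}\{\partial_jS_C^r: j\notin C\}.
$$

A variable $i\in C$ is *removable* from $C$ if $\partial_iS_C^r\in\Sigma^r(C)$. Study $r$ *mimics* $g$ on $C$ if $S_C^g(v)-S_C^r(v)\in\Sigma^r(C)$ for all $v$.

The slack consists of the changes to the inputs of $C$ that variables outside $C$ can produce. A removable variable may have children in $C$, provided that its influence on them can be offset from outside.

**Algorithm 1 (Reduction of study $r$ to a connected set $D\subseteq O_r$).**

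1. Set $C=O_r$, so that $q_C^r$ is the density revealed by the study.
2. Let $C'$ be the district of $C$ that contains $D$. Compute
$$
q_{C'}^r=\prod_{i\in C'}\frac{q^r_{C\cap\{1,\dots,i\}}}{q^r_{C\cap\{1,\dots,i-1\}}},\tag{2}
$$
obtaining each term from $q_C^r$ by integrating out the later members of $C$. Replace $C$ by $C'$.
3. If no $i\in C\setminus D$ is removable, stop and return $F_r(D)=C$. Otherwise take such an $i$. Choose $d\in\mathbb R^n$ with $d_i=1$, $d_j=0$ for $j\in C\setminus\{i\}$, and $\sum_jd_j\,\partial_jS_C^r=0$. Compute
$$
q^r_{C\setminus\{i\}}(v)=\int_{\mathbb R} q_C^r(v+td)\,dt.\tag{3}
$$
Remove $i$ from $C$ and return to step 2.

Let $B$ be the smallest set that contains $Y$ and is closed in regime $g$.

**Theorem 1.** *Under Assumptions 1–3, the law of $Y^g$ is identified if and only if the following condition holds.*

> $(\ast)$ *For every district $D$ of $B$, some study $r=r(D)$ satisfies $D\subseteq O_r$ and $F_r(D)=D$, and mimics $g$ on $D$.*

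*More precisely:*

*(a) If $(\ast)$ holds, the density of $V_B$ in regime $g$ is*

$$
\prod_D q_D^{r(D)}\{w^D(v)\},\tag{4}
$$

*where $w=w^D(v)$ is any solution of the linear equations $w_D=v_D$ and $S_D^{r(D)}(w)=S_D^g(v)$.*

*(b) If $(\ast)$ fails, then even $E(Y^g)$ is not identified among models with smooth mechanisms and finite variances. Moreover, the study laws of every model are total variation limits of study laws that are compatible with more than one law of $Y^g$.*

*(c) The set $F_r(D)$ does not depend on the choices made in Algorithm 1. For rational coefficients, $(\ast)$ can be decided in polynomial time.*

The proof is in Appendices A and B. The second statement in (b) shows that, when $(\ast)$ fails, identification cannot be restored by restricting the study laws to a small neighborhood.

## 4. Other criteria as special cases

Suppose that every input in the observational regime is a copy of one measured variable. Then $i$ is removable from $C$ exactly when it has no child in $C$, and $F_r(D)\ne D$ is the hedge obstruction of Shpitser and Pearl (2006). If $g$ sets some copies to constants, mimicking fails in exactly two cases. Either $D$ receives conflicting versions of one variable, as in the recanting district of Shpitser (2013), or $D$ contains a variable and receives a fixed copy of it.

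In the graph behind (1), the districts are $\{A,Y\}$ and $\{M\}$. The inputs of the first are unchanged, and the input of the second is mimicked by moving $A$. Formula (4) then gives the continuous version of (1).

Composite variables also admit a graphical criterion when their coefficients are generic. Let $\mathcal I(C)$ be the set of distinct inputs received by $C$. For a set $\mathcal J$ of inputs and a set $W$ of measured variables, join each input to the members of $W$ in its formula. Let $\mu(\mathcal J,W)$ be the size of a maximum matching in this bipartite graph.

**Corollary 1.** *Consider one observational study of all variables. Fix which measured variables enter each intervening variable, and let the coefficients lie outside a Lebesgue null set. Then $i$ is removable from $C$ if and only if*

$$
\mu\{\mathcal I(C),C^c\cup\{i\}\}=\mu\{\mathcal I(C),C^c\}.
$$

*The effect of setting a collection $\mathcal K$ of intervening variables is identified for all assigned values if and only if every district $D$ of $B$ has $F_r(D)=D$ and*

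$$
\mu\{\mathcal I(D)\setminus\mathcal K,D^c\}=\mu\{\mathcal I(D),D^c\}-|\mathcal K\cap\mathcal I(D)|.
$$

## 5. Effects of intervening variables without known formulas

Wen et al. work with discrete variables and state determinism as an equality between an exposure and a descendant. Such an equality does not say how it comes about. A perception may be formed from several reports and from unmeasured context, and still be assumed accurate. We now take the assumption in this form.

A *specification* is a directed acyclic graph, some of whose roots are unmeasured, together with a list of pairs. Each pair consists of a measured exposure and a descendant, called its intervening variable. An exposure may have several intervening variables. One pair is $(A,A_M)$, and the target is $E(Y^{a_M=1})$.

A *model* assigns finite state spaces and conditional probability tables to the nodes. The variables $A,A_M,M,Y$ are binary. The other measured variables have at least two levels, with no upper bound. Interventions are given by the truncated factorization.

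**Assumption 4 (Determinism).** Each intervening variable equals its exposure with probability one.

**Assumption 5 (Positivity).** The measured variables other than the intervening variables have a strictly positive joint distribution.

Thus the observed law has no zeros beyond those forced by Assumption 4. The target is identified if it is the same in any two models that satisfy both assumptions and have the same observed law.

**Theorem 2.** *No algorithm decides from a specification whether $E(Y^{a_M=1})$ is identified under Assumptions 4 and 5. This remains true if it is promised that the assumptions can be satisfied and that one of the following holds.*

*(a) The frontdoor formula (1) is correct in every model satisfying the assumptions.*

*(b) For every $\delta\in(0,1)$, some observed law is compatible, under the assumptions, with every value of $E(Y^{a_M=1})$ in $[\delta/2,\,1-\delta/2]$.*

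The proof is in Appendix C. The equalities force information to be transmitted without error, while positivity limits how much can be transmitted. Whether an unmeasured cause of $Y$ can reach $M$ then becomes a coding problem.

**Corollary 2.** *No sound proof system with mechanically checkable derivations establishes all identified instances. There is also no computable bound on the state space sizes needed to exhibit non-identification.*

## 6. Application

We apply Theorem 1 to Example 1, with one observational study of $(A_1,A_2,M,Y)$.

**Unconfounded prescriptions.** Let $U$ affect $A_1,A_2,Y$, and let $Y$ have inputs $(A_1,A_2,M)$. The guideline changes only the input of the district $\{M\}$, whose slack is $\mathbb R$. Hence

$$
E(Y^g)=\int E(Y\mid a_1,a_2,m)\,f(m\mid A_M=a_2)\,f(a_1,a_2)\,dm\,da_1\,da_2 .
$$

**Confounded prescriptions.** Now let $U$ affect $A_1,M,Y$ but not $A_2$. Let $Y$ have inputs $M$ and a pain burden $A_Y=\beta_1A_1+\beta_2A_2$. The district $\{A_1,M,Y\}$ has inputs $(A_M,M,A_Y)$, and its slack is spanned by $(1,0,\beta_2)$. The guideline changes these inputs by $(-a_1,0,0)$. Its effect is therefore identified if and only if $\beta_2=0$, in which case

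$$
E(Y^g)=\int E(Y\mid A_1=a_1,A_2=a_2-a_1)\,f(a_1,a_2)\,da_1\,da_2 .
$$

**Dependence on the coefficients.** In the same model, let $g$ replace $A_1$ by a constant $a$ in every input. The districts of $B$ are $\{A_2\}$ and $\{M,Y\}$. Reaching the second requires removing $A_1$, whose coefficient vector is $(1,0,\beta_1)$. So the effect is identified if and only if $\beta_1=\beta_2$, and then

$$
E(Y^g)=\int E(Y\mid A_1=a',A_2=a+a_2-a')\,f(a')\,f(a_2\mid A_1=a)\,da'\,da_2 .
$$

Two systems with the same graph can thus differ in whether an effect is identified.

## 7. Discussion

Known affine formulas for intervening variables lead to a complete and tractable theory. Equalities asserted without a mechanism do not. Theorem 2 is consistent with the result of Wen et al., who assume their dismissible component conditions directly. It shows that no general procedure can determine whether their formula follows from a graph, determinism and positivity.

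Both theorems have limits. Theorem 1 concerns continuous variables with full support. The argument for part (a) also applies to discrete variables, with sums in place of integrals, provided every point used in (3) and (4) lies in the state space. We do not claim part (b) in that setting or for nonlinear formulas. Theorem 2 uses an unbounded number of equalities and unbounded state spaces, and we do not know whether a fixed number of equalities suffices. Efficient estimation of (4) is left open.

## Appendix A. Proofs of Theorem 1(a), (c) and Corollary 1

By Assumption 3, every $Q_C$ is positive and continuous. Hence $q_{O_r}^r$ is the unique continuous density of the law revealed by study $r$. We use two further facts. Distinct districts of $C$ have disjoint, independent sets of unmeasured parents, so $Q_C$ factorizes over districts. Also, by Tonelli's theorem, with $s_C$ held fixed,

$$
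\int Q_C(v_C,s_C)\,dv_i=Q_{C\setminus\{i\}}(v_{C\setminus\{i\}},s_{C\setminus\{i\}}).\tag{5}
$$

**Part (a).** A direction $d$ as in step 3 exists exactly when $i$ is removable. Along the line $v+td$, both $S_C^r$ and $v_{C\setminus\{i\}}$ are constant, while $v_i$ runs over $\mathbb R$. So (5) gives (3).

The last member of any set enters none of the inputs of that set, and can be integrated out along its coordinate axis. This gives the terms in (2). By factorization, the ratio for $i\in C'$ is unchanged when $C$ is replaced by $C'$. The product therefore telescopes to $q_{C'}^r$. Thus Algorithm 1 computes $q_D^r$ from study $r$ whenever $F_r(D)=D$.

If study $r$ mimics $g$ on $D$, then $S_D^g(v)-S_D^r(v)=\sum_{j\notin D}x_j\,\partial_jS_D^r$ for some vector $x$ with $x_D=0$. So $w=v+x$ solves the equations in (a). Every solution satisfies $q_D^r(w)=q_D^g(v)$. Since $q_B^g=\prod_Dq_D^g$, formula (4) follows.

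**Part (c).** If $i$ is removable from $C$, the same direction shows that it is removable from every subset of $C$ containing $i$. Let $F$ be the output of one run. In any other run, the inclusion $F\subseteq C$ is preserved. Step 2 preserves it because $F$ is connected and contains $D$. Step 3 preserves it because no member of $F\setminus D$ is removable from $F$. By symmetry, the two outputs coincide.

A run needs $O(n^2)$ rank computations. Mimicking is checked on the constant term and the $n$ coefficient vectors of $S_D^g-S_D^r$. ∎

**Corollary 1.** Repeated inputs give repeated rows of the coefficient matrix, which may be deleted. A square submatrix has a determinant that is a nonzero polynomial in the coefficients exactly when its bipartite graph has a perfect matching. Outside a null set, all ranks therefore equal the corresponding matching numbers. This gives the first claim.

As the assigned values vary, the vectors $S_D^g-S_D^r$ span the coordinate subspace indexed by $\mathcal K\cap\mathcal I(D)$. A column space contains a coordinate subspace exactly when deleting the corresponding rows lowers the rank by their number. This gives the second claim. ∎

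## Appendix B. Proof of Theorem 1(b)

Fix a district $D$ of $B$ for which $(\ast)$ fails. Let $\mathcal R$ be the set of studies with $D\subseteq O_r$, and write $F_r=F_r(D)$. Write $e(x)=\exp(\sqrt{-1}\,x)$. We treat the pairs $(v_i,s_i)$ as free coordinates; "in regime $r$" means after substituting $s=S^r(v)$.

### Step 1. One linear relation for each study

For $r\in\mathcal R$ and a vector $\lambda_r$ orthogonal to $\Sigma^r(F_r)$, put

$$
\ell_r=\lambda_r\cdot\{s_{F_r}-S^r_{F_r}(v)\}.
$$

Let $\omega_{ri}=-\lambda_r\cdot\partial_iS_{F_r}^r$ be the coefficient of $v_i$. It is zero for $i\notin F_r$. Thus $\ell_r$ is an affine function of $(v_{F_r},s_{F_r})$ alone, and it vanishes in regime $r$. Choose $\lambda_r$ as follows.

- If $F_r\ne D$, no member of $F_r\setminus D$ is removable. A real vector space is not a finite union of proper subspaces, so we can make $\omega_{ri}\neq0$ for all $i\in F_r\setminus D$.
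- If $F_r=D$, study $r$ does not mimic $g$ on $D$. So we can make $\ell_r$ a nonzero affine function of $v_B$ in regime $g$.

### Step 2. A reference density and phases

Let $\nu_0$ be the density proportional to $\{\sin(x/2)/(x/2)\}^4$. Its characteristic function is proportional to the fourfold convolution of the indicator of $[-1/2,1/2]$, so it is positive on $(-2,2)$ and zero elsewhere. Let $\nu$ be the convolution of $\nu_0$ with the uniform density on $[-\pi,\pi]$. Then $\nu$ is positive, bounded and smooth, and has finite variance. Its characteristic function

$$
\hat\nu(\omega)=\hat\nu_0(\omega)\frac{\sin\pi\omega}{\pi\omega}
$$

vanishes for $|\omega|\ge2$ and has simple zeros at $\pm1$. Consequently

$$
c_h=\int h(y)e(y)\nu(y)\,dy\neq0\qquad\text{for }h(y)=y\text{ and for }h(y)=\cos y.\tag{6}
$$

In the first case $|c_h|=|\hat\nu'(1)|$, and in the second $c_h=1/2$.

By minimality of $B$, we have $\partial_iS_B^g\ne0$ for $i\in B\setminus\{Y\}$, and $\partial_YS_B^g=0$. Choose $\eta=(\eta_i)_{i\in B}$ such that $\alpha_i=-\eta\cdot\partial_iS_B^g$ is nonzero for every $i\in B\setminus\{Y\}$. Put $\alpha_i=1$ for all other $i$. Define $\nu_i(x)=|\alpha_i|\nu(\alpha_ix)$ and, for $i\in B$,

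$$
\phi_i=\alpha_iv_i+\eta_i\cdot s_i,\qquad \phi_D=\sum_{i\in D}\phi_i .
$$

Then, for a constant $c$,

$$
\sum_{i\in B}\phi_i=v_Y+c\qquad\text{in regime }g.\tag{7}
$$

### Step 3. The first model

Call a mechanism *band-limited* if its Fourier transform in $v_i$ vanishes outside a bounded interval that does not depend on $(s_i,u)$. Take any model with band-limited mechanisms $\bar k_i$, for instance $\bar k_i=\nu_i$. Take $\rho\in(0,1]$. For angles $\gamma_i$, set

$$
k_i^0=\begin{cases}(1-\rho)\bar k_i+\rho\,\nu_i(v_i)\{1+\tfrac12\cos(\phi_i+\gamma_i)\},& i\in B\setminus D,\\[2pt] (1-\rho)\bar k_i+\rho\,\nu_i(v_i),&\text{otherwise.}\end{cases}
$$

These integrate to one because $\hat\nu(\pm1)=0$, and they satisfy Assumption 3. Choose $b$ such that the Fourier transforms of all $k_i^0$ and all $\nu_i$ vanish outside $[-b,b]$.

Let $h(y)=\cos y$; when $\rho=1$, we also allow $h(y)=y$. In regime $g$, the function

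$$
p_\gamma=Q^0_{B\setminus D}\prod_{i\in D}\nu_i(v_i)
$$

is a probability density on $\mathbb R^B$, because it results from using the mechanisms $\nu_i$ on $D$. Consider

$$
J(\gamma)=\int h(v_Y)\,e(\phi_D)\,p_\gamma\,dv_B .
$$

This is a trigonometric polynomial in $(\gamma_i)_{i\in B\setminus D}$. By (7), its coefficient of $e(\sum_i\gamma_i)$ is $(\rho/4)^{|B\setminus D|}e(c)\,c_h$, which is nonzero by (6). Fix $\gamma$ with $J(\gamma)\ne0$.

### Step 4. The second model

For each $I\subseteq\mathcal R$, including the empty set, define

$$
C_I=D\cup\bigcup_{r\in I}F_r,\qquad \psi_I=\theta+\phi_D+\sum_{r\in I}(\tau t_r\ell_r+\pi).
$$

Each $C_I$ is connected. Write $\psi_I=\sum_{i\in C_I}\psi_{Ii}$, with $\psi_{Ii}$ affine in $(v_i,s_i)$. The constants $\theta$ and $\tau$ are chosen later. Choose $(t_r)$ outside finitely many proper subspaces so that:

1. $\sum_{r\in I}t_r\omega_{ri}\neq0$ whenever $\omega_{ri}\ne0$ for some $r\in I$;
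2. $\sum_{r\in I}t_r\ell_r$ is a nonzero affine function in regime $g$ whenever $I$ is nonempty and $F_r=D$ for all $r\in I$.

By property 1 and Step 1, the following holds for all large $\tau$. The coefficient of $v_i$ in $\psi_{Ii}$ either exceeds $b$ in absolute value, or equals $\alpha_i$ with $i\in D$.

For each $I$, take a spanning tree of $C_I$ and orient its edges. Give each edge an independent uniform angle, stored as a new coordinate of an unmeasured parent shared by its endpoints. Let $\Theta_{Ii}$ be the sum of the angles on edges entering $i$, minus the sum on edges leaving $i$. For nonempty $K\subseteq C_I$ and real numbers $x_i$,

$$
E\prod_{i\in K}\cos(x_i+\Theta_{Ii})=\begin{cases}2^{1-|C_I|}\cos\left(\sum_{i\in C_I}x_i\right),&K=C_I,\\ 0,&K\ne C_I.\end{cases}\tag{8}
$$

To see this, expand the cosines into exponentials, with signs $\sigma_i=\pm1$ on $K$ and $\sigma_i=0$ off $K$. The expectation of $e(\sum_i\sigma_i\Theta_{Ii})$ is one if $\sigma$ is constant on the tree, and zero otherwise.

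Put $a_i=\rho\nu_i(v_i)$ for $i\in D$, and $a_i=k_i^0$ otherwise. Define

$$
k_i^1=k_i^0+a_i\sum_{I:\,i\in C_I}\delta_I\cos(\psi_{Ii}+\Theta_{Ii}).
$$

Here $\delta_I>0$ solves $2^{1-|C_I|}\delta_I^{|C_I|}=\varepsilon$, and $\varepsilon>0$ is small enough that $\sum_I\delta_I\le1/2$. Since $0<a_i\le k_i^0$, we have $k_i^0/2\le k_i^1\le3k_i^0/2$. For large $\tau$, each added term integrates to zero in $v_i$, because its frequency is a zero of the Fourier transform of $a_i$. The $k_i^1$ therefore define a model satisfying Assumptions 1–3, with the prescribed unmeasured parents.

### Step 5. Comparing the models

Expand $\prod_{i\in O}k_i^1$ and average over the angles. Angles belonging to different sets $I$ are independent. By (8), a term survives only if every $I$ that it uses is used at all members of $C_I$. Each factor uses at most one $I$, and all the sets $C_I$ contain $D$. So a surviving term uses at most one $I$.

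It follows that $Q_O^1=Q_O^0$ if $D\not\subseteq O$. If $D\subseteq O$, summing $\cos\psi_I$ over the sets $I$ with $C_I\subseteq O$ gives

$$
Q_O^1-Q_O^0=\varepsilon\rho^{|D|}\,Q^0_{O\setminus D}\prod_{i\in D}\nu_i(v_i)\;\operatorname{Re}\Big[e(\theta+\phi_D)\prod_{r\in\mathcal R:\,F_r\subseteq O}\{1-e(\tau t_r\ell_r)\}\Big].\tag{9}
$$

For a study $r\in\mathcal R$, take $O=O_r$. The product contains the factor for $r$, which vanishes in regime $r$. For any other study, $D\not\subseteq O_r$. Thus the two models agree in every study.

Now take $O=B$. Because $F_r$ is connected and contains the district $D$, we have $F_r\subseteq B$ exactly when $F_r=D$. By (9), the two values of $E\{h(Y^g)\}$ differ by $\varepsilon\rho^{|D|}\operatorname{Re}\{e(\theta)\Delta(\tau)\}$, where, in regime $g$,

$$
\Delta(\tau)=\int h(v_Y)\,e(\phi_D)\prod_{r\in\mathcal R:\,F_r=D}\{1-e(\tau t_r\ell_r)\}\,p_\gamma\,dv_B .
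$$

Expand the product and average over $\tau\in[T,2T]$. By property 2, every term other than 1 has the form $\pm e(\tau L)$, with $L$ a nonzero affine function. As $T\to\infty$, its average tends to zero wherever $L\ne0$, hence almost everywhere. By dominated convergence, the average of $\Delta$ tends to $J(\gamma)\ne0$.

So $\Delta(\tau)\neq0$ for arbitrarily large $\tau$. Fix such a $\tau$, and choose $\theta$ with $\operatorname{Re}\{e(\theta)\Delta(\tau)\}\ne0$. The two models then disagree on $E\{h(Y^g)\}$.

### Step 6. Conclusion

Take $\rho=1$ and $h(y)=y$. All mechanisms are then smooth and bounded by constant multiples of the $\nu_i$. This proves the first statement of (b).

For the second, start from any model with mechanisms $k_i$. Let $\bar k_i$ be the convolution of $k_i$, in $v_i$, with the density $x\mapsto N\nu(Nx)$. These mechanisms are band-limited and satisfy Assumption 3. Apply the construction with $\rho=1/N$ and $h=\cos$. As $N\to\infty$, the $k_i^0$ are uniformly bounded and converge pointwise to $k_i$, whichever angles $\gamma$ are chosen. The study densities converge pointwise, and hence in total variation by Scheffé's lemma. ∎

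## Appendix C. Proofs of Theorem 2 and Corollary 2

A *coding problem* consists of a finite set $\mathcal E$, a nonempty subset $\mathcal E_0$ of messages, and a list of pairs $(j,P)$ with $j\in\mathcal E$ and $P\subseteq\mathcal E$. It is *solvable* if, for some integer $N\ge2$, there are maps $w_j:\mathbb Z_N^{\mathcal E_0}\to\mathbb Z_N$, $j\in\mathcal E$, such that:

- $w_j$ is the $j$th coordinate projection for $j\in\mathcal E_0$;
- $w_j$ is a function of $(w_i)_{i\in P}$ for each listed pair $(j,P)$.

Li (2023) proved that it is undecidable whether an acyclic network has a coding solution in which all messages and edge signals use a common alphabet of some size $N\geq2$. Listing the encoding and decoding requirements of a network gives a coding problem. Hence solvability of coding problems is undecidable. We map each coding problem to a specification satisfying alternative (a) if it is unsolvable, and (b) if it is solvable.

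### Step 1. The specification

Add an index $\star$ and put $\mathcal E^+=\mathcal E\cup\{\star\}$. Introduce the following exposures, which we call *symbols*:

$$
W_j,\ K_j,\ C_j\quad(j\in\mathcal E^+),\qquad H_j\quad(j\in\mathcal E_0),\qquad Z.
$$

Define two families of symbols,

$$
\mathcal F_1=\{W_j:j\in\mathcal E_0\cup\{\star\}\}\cup\{K_j:j\in\mathcal E^+\},\qquad
\mathcal F_2=\{C_j:j\in\mathcal E^+\}\cup\{H_j:j\in\mathcal E_0\}.
$$

The unmeasured roots are $U_0$, $\Pi$, and $T_\sigma$ for $\sigma\in\mathcal F_1$. Write $T$ for the collection of all $T_\sigma$. Each symbol has parents $\Pi$ and $T$. For each $\sigma\in\mathcal F_2$ there is a measured variable $X_\sigma$ with parents $T$. A measured variable $R$ has all the symbols as its parents.

A *rule* $\sigma\Leftarrow P$ creates an intervening variable for the exposure $\sigma$, with parents $P\cup\{\Pi,R\}$. It is a descendant of $\sigma$ through $R$. We impose these rules:

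1. $\sigma\Leftarrow\{T_\sigma\}$ for $\sigma\in\mathcal F_1$, and $\sigma\Leftarrow\{X_\sigma\}$ for $\sigma\in\mathcal F_2$.
2. $W_j\Leftarrow\{W_i:i\in P\}$ for each listed pair $(j,P)$, and $W_j\Leftarrow\{W_i:i\in\mathcal E_0\}$ for each $j\in\mathcal E$.
3. $\sigma\Leftarrow G\setminus\{\sigma\}$ for each member $\sigma$ of each of the following groups $G$:
$$
\{W_j,K_j,C_j\}\ \ (j\in\mathcal E^+),\qquad \{Z\}\cup\{C_j:j\in\mathcal E^+\},\qquad \{W_j,H_j,Z\}\ \ (j\in\mathcal E_0).
$$

Finally, $A$ has parent $U_0$, and $A_M$ has parent $A$. The parents of $M$ are $\Pi$ and all the intervening variables, including $A_M$. The parents of $Y$ are $A,M,U_0,T$.

Assumptions 4 and 5 can always be satisfied. Let the symbols be independent fair bits stored in $\Pi$, and let their intervening variables read them from $\Pi$. Put $A_M=A$, and let the other measured variables be independent fair bits.

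### Step 2. An unsolvable problem gives (a)

Take any model satisfying Assumptions 4 and 5, and consider a rule $\sigma\Leftarrow P$. Its intervening variable is conditionally independent of $\sigma$ given $(P,\Pi,R)$, and equals $\sigma$ almost surely. Hence $\sigma$ is almost surely a function of $(P,\Pi,R)$.

By Assumption 5, the conditional probability table of $R$ is strictly positive. Every possible configuration of $\Pi$, $T$, $X$ and the symbols therefore occurs with each value of $R$. Fixing one such value shows that $\sigma$ is almost surely a function of $(P,\Pi)$.

Now condition on any value of $\Pi$ that has positive probability. Call variables *variation independent* if their joint support is the product of their supports. Since $(T,X)$ is independent of $\Pi$, the $T_\sigma$ remain independent, and the $X_\sigma$ retain full support. By the rules in item 1, each of $\mathcal F_1$ and $\mathcal F_2$ is a variation independent family.

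Write $|\sigma|$ for the number of values that $\sigma$ takes under this conditional law. We use one counting fact. If $\sigma$ is a function of $(\sigma',\xi)$ and is variation independent of $\xi$, then $|\sigma|\le|\sigma'|$. This follows by fixing a value of $\xi$. It applies three times.

- For $j\in\mathcal E^+$, the symbol $W_j$ is a function of members of $\mathcal F_1$ other than $K_j$. It is also a function of $(C_j,K_j)$. So $|W_j|\le|C_j|$.
- The symbol $C_j$ is variation independent of the other $C_i$, and is a function of them and $Z$. So $|C_j|\le|Z|$.
- For $i\in\mathcal E_0$, the symbol $Z$ is a function of the $C_j$, and is thus variation independent of $H_i$. It is also a function of $(W_i,H_i)$. So $|Z|\le|W_i|$.

With $N=|Z|$, every message takes exactly $N$ values and every $W_j$ takes at most $N$. The messages are variation independent. If $N\ge2$, labeling the values by elements of $\mathbb Z_N$ and using the rules in item 2 would solve the coding problem.

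Hence $N=1$. All $W_j$, all $C_j$ and $Z$ are conditionally constant. By item 3, so are all $K_j$ and $H_j$. Thus every symbol, and every intervening variable except $A_M$, is almost surely a function of $\Pi$. None of them is affected by an intervention on $A_M$.

Substitute these functions into the conditional probability table of $M$ and average over $\Pi$, obtaining a kernel $\kappa(m\mid a_M)$. Since $\Pi$ is independent of $(U_0,A,T)$ and is not a parent of $Y$, the law of $(A,M,Y)$ under the intervention is

$$
\kappa(m\mid a_M)\sum_{u,t}f(u)f(t)f(a\mid u)f(y\mid a,m,u,t).
$$

The observed law is the same expression with $a_M=a$. Therefore $\kappa(m\mid a)=f(m\mid a)$, and the sum equals $f(a)f(y\mid a,m)$. This proves (1).

### Step 3. A solvable problem gives (b)

Take a solution over $\mathbb Z_N$. Write $T_\star=T_{W_\star}$. Let $T_\star$ be uniform on $\{0,1\}$, and let the other $T_\sigma$ be uniform on $\mathbb Z_N$. Define $\bar\sigma=T_\sigma$ for $\sigma\in\mathcal F_1$. For $j\in\mathcal E$, let $\bar W_j$ be $w_j$ applied to the messages $(\bar W_i)_{i\in\mathcal E_0}$. Working modulo $N$, put

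$$
\bar C_j=\bar W_j+\bar K_j,\qquad \bar Z=\sum_{j\in\mathcal E^+}\bar C_j,\qquad \bar H_j=\bar Z-\bar W_j .
$$

Let $\Pi$ contain an independent uniform element $\Pi_\sigma$ of $\mathbb Z_N$ for each symbol. Set $\sigma=\bar\sigma+\Pi_\sigma$ for every symbol, and $X_\sigma=\bar\sigma$ for $\sigma\in\mathcal F_2$. Let $R$ be an independent fair bit.

Every rule can be obeyed. Its intervening variable uses $\Pi$ to recover the barred values of any symbols among its parents, computes $\bar\sigma$, and adds $\Pi_\sigma$.

For fixed $T_\star$, the map from the other $T_\sigma$ to $X=(\bar C,\bar H)$ is a bijection. Indeed, $\bar C$ gives $\bar Z$, then $\bar H$ gives the messages, and then $\bar K_j=\bar C_j-\bar W_j$; the two sets have equal size. So $X$ is uniform and independent of $T_\star$. The symbols are jointly uniform and independent of $T$.

Let $A$ be an independent Bernoulli$(\delta)$ variable, and put $A_M=A$. The node $M$ can recover $T_\star$ from $\Pi$ and an intervening variable of $W_\star$. Set $M=A_M\oplus T_\star$, where $\oplus$ is addition modulo two. For $z\in[0,1]$, let $Y$ be a fair bit if $M=A\oplus T_\star$, and Bernoulli$(z)$ otherwise.

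In the observed data the first case always occurs. The symbols, $X$, $R$, $A$, $M$ and $Y$ are then mutually independent with full support. So Assumptions 4 and 5 hold, and the observed law does not depend on $z$. Under the intervention $a_M=1$, the second case occurs exactly when $A=0$. Hence

$$
E(Y^{a_M=1})=\delta/2+(1-\delta)z ,
$$

which proves (b). The specification is computable from the coding problem, so Theorem 2 follows. ∎

**Corollary 2.** Fix the sizes of all state spaces. The existence of two models that satisfy the assumptions, share an observed law and disagree on the target is then a first-order statement over the real numbers. It is decidable by Tarski (1951). Running through all sizes therefore enumerates the non-identified instances. A sound and complete proof system would enumerate the identified instances as well, and would thus decide the problem. A computable bound on the sizes would also decide it. Both contradict Theorem 2. ∎
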